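\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\setlist{noitemsep, topsep=1ex, parsep=1ex, partopsep=1ex}
\allowdisplaybreaks

\newcommand{\gap}{\vspace{1ex}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rn}{\mathcal{R}^n}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lplus}{\Lambda_{+}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\left< #1, #2 \right>}
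\newcommand{\set}[2]{\left\lbrace #1 : #2 \right\rbrace}

\title{Jordan frames, derivative polynomials, and the majorization property in hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hyperbolic system $(\V,p,e)$ with eigenvalue map $\lambda$ has the majorization property if $\lambda(T(x))\prec\lambda(x)$ for every doubly stochastic transformation $T$ and every $x$. Euclidean Jordan algebras are known to have this property. We show that a complete hyperbolic system with a Jordan frame has it if and only if its degree is at most three or it comes from a Euclidean Jordan algebra. With only a scaled Jordan frame, the answer is different: we prove that the first derivative system of every Euclidean Jordan algebra has the majorization property. The proof rests on a majorization theorem for the critical points of real-rooted polynomials. We also solve a problem of Gowda, Jeong, and Shukla by showing that, in every hyperbolic system, the transformation formed from two $e$-doubly stochastic tuples satisfies the majorization inequality.
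\end{abstract}

\section{Introduction}

Hyperbolic polynomials provide a notion of eigenvalues on spaces that carry no product, and a good deal of matrix analysis survives in this setting \cite{garding, bgls, gurvits, renegar}. Motivated by the work of Gowda, Jeong, and Shukla \cite{gjs}, we study whether the link between doubly stochastic transformations and majorization survives as well. We first describe the setting.

\gap
Let $\V$ be a finite-dimensional real vector space and let $p$ be a homogeneous polynomial of degree $n$ on $\V$. The triple $(\V,p,e)$ is a \emph{hyperbolic system of degree $n$} if $p(e)\neq0$ and $t\mapsto p(te-x)$ has only real roots for each $x\in\V$. These roots, in decreasing order, form the vector $\lambda(x)\in\Rn$. Their sum is the \emph{trace} $\tr(x)$, and the number of nonzero roots is the \emph{rank} of $x$. The \emph{hyperbolicity cone} is $\lplus=\set{x}{\lambda(x)\geq0}$, with interior $\Lambda_{++}$. The system is \emph{complete} if $\lambda(x)=0$ only for $x=0$. Differentiating $p$ in the direction $e$ gives the \emph{derivative system} $(\V,p',e)$, with eigenvalue map $\lambda'$ and cone $\lplus'\supseteq\lplus$.

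\gap
A linear transformation $T$ on $\V$ is \emph{doubly stochastic} if it maps $\lplus$ into itself, fixes $e$, and preserves the trace. We say that the system has the \emph{majorization property} if
\begin{equation}\label{MP}
\lambda(T(x))\prec\lambda(x)\quad\text{for all doubly stochastic $T$ and all $x\in\V$.}
\end{equation}
For $p(x)=x_1x_2\cdots x_n$ on $\Rn$, this is one half of the Hardy--Littlewood--P\'olya theorem. It also holds for Hermitian matrices \cite{ando} and, by a theorem of Gowda \cite[Theorem 6]{gowda}, for every Euclidean Jordan algebra, with $p$ the determinant and $e$ the unit. We call the systems that arise from such algebras \emph{Jordan systems}.

\gap
A stated objective of \cite{gjs} is to find out whether results of this kind extend to hyperbolic systems. For this purpose, that paper introduces two notions. A \emph{scaled Jordan frame} is a finite set of rank-one elements of $\lplus$ whose sum is in $\Lambda_{++}$. It is a \emph{Jordan frame} if its elements have trace one and their sum is $e$. In addition, following \cite{gurvits}, a tuple $[a_1,\ldots,a_n]$ in $\lplus$ is \emph{$e$-doubly stochastic} if its members have trace one and sum $e$. Given such a tuple and a Jordan frame $\{c_1,\ldots,c_n\}$, the inequality in \eqref{MP} is proved in \cite[Theorem 5.7]{gjs} for $T(x)=\sum_i\ip{x}{a_i}c_i$, where $\ip{\cdot}{\cdot}$ is the semi-inner product induced by $\lambda$. The case of the adjoint $x\mapsto\sum_i\ip{x}{c_i}a_i$ is left there as an open problem.

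\gap
We solve that problem, and then turn to the full property \eqref{MP}. The two kinds of frames lead to different answers. In a complete system of degree at least four with a Jordan frame, \eqref{MP} forces the existence of a Jordan product. On the other hand, \eqref{MP} holds in the derivative system of every Euclidean Jordan algebra. When the algebra has rank at least four, this derivative system has a scaled Jordan frame but is not a Jordan system.

\gap
Some related work should be mentioned. Majorization inequalities for hyperbolic polynomials on matrices and on Euclidean Jordan algebras are studied in \cite{zhang, pham}. Jordan structure has been derived from other hypotheses, for example from power-associativity \cite{jvnw} and from spectrality together with symmetry \cite{barnum}; see also \cite{wei} for Jordan rigidity in the context of Riesz kernels. Our result on derivative systems builds on the theorem that differentiation preserves majorization between the roots of real-rooted polynomials \cite{borcea, bb}. We need its conclusion in a situation where the roots themselves need not be related by majorization.

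\gap
Our results are as follows.
\begin{itemize}
\item In any hyperbolic system, two $e$-doubly stochastic tuples satisfy $\lambda\big(\sum_i\ip{x}{a_i}b_i\big)\prec\lambda(x)$ (Theorem \ref{tuples}).
\item For general doubly stochastic transformations, only the trace and the two extreme eigenvalues are controlled, even within the class of complete systems with a Jordan frame (Theorem \ref{worst}).
\item A complete system of degree $n$ with a Jordan frame has the majorization property if and only if $n\leq3$ or it is a Jordan system (Theorem \ref{main}). When $p$ has no repeated factor, one idempotent of rank $k$, $2\leq k\leq n-2$, can replace the frame (Theorem \ref{rigidity}).
\item Among complete systems with a Jordan frame, the other half of the Hardy--Littlewood--P\'olya theorem characterizes Jordan systems in every degree (Corollary \ref{converse}).
\item The first derivative system of every Euclidean Jordan algebra of rank at least two has the majorization property (Theorem \ref{derivative}).
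\end{itemize}
We do not classify all systems with the majorization property. In particular, higher derivative systems are left open.

\section{Preliminaries}

For $u\in\Rn$, we write $u^\downarrow$ for its decreasing rearrangement, $u_+$ for its positive part, and $S_k(u)$ for the sum of its $k$ largest entries, with $S_0(u)=0$. Thus $v\prec u$ means that $S_k(v)\leq S_k(u)$ for all $k$, with equality at $k=n$. The standard coordinate vectors are $e_1,\ldots,e_n$. We put $\one_k=e_1+\cdots+e_k$ and $\one=\one_n$. The elementary symmetric polynomial of degree $k$ is $E_k$.

\gap
Unless stated otherwise, $(\V,p,e)$ has degree $n$. We write $S_k(x)$ for $S_k(\lambda(x))$, and we note that $\lambda(x+te)=\lambda(x)+t\one$. An \emph{idempotent of rank $k$} is an element $c$ with $\lambda(c)=\one_k$. For each $d\in\Lambda_{++}$, $(\V,p,d)$ is a hyperbolic system with the same cone, and the ranks of elements of the cone are unchanged \cite{garding, renegar}.

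The following consequence of the Helton--Vinnikov theorem \cite{hv, lpr} is stated in \cite[Proposition 1.2]{gurvits}.

\begin{proposition}\label{pair}
For any $x,y\in\V$, there are real symmetric $n\times n$ matrices $X,Y$ with $\lambda(rx+sy)=\lambda(rX+sY)$ for all $r,s\in\R$.
\end{proposition}

We call $(X,Y)$ a \emph{matrix pair} for $(x,y)$. By Proposition \ref{pair}, each $S_k$ is sublinear on $\V$. The quadratic form $\norm{x}^2=\norm{\lambda(x)}^2$ defines a semi-inner product on $\V$ with $\ip{x}{e}=\tr(x)$; it is an inner product when the system is complete \cite{bgls}. Gradients, Hessians, and the dual cone $\lplus^*$ are taken relative to this inner product.

We next collect the results of \cite{gjs} that we use.

\begin{proposition}\label{recall}
\textup{\cite[Sections 3--5]{gjs}} The following hold in a hyperbolic system of degree $n\geq 2$.
\begin{itemize}
\item[$(a)$] A Jordan frame is an orthonormal set $\{c_1,\ldots,c_n\}$ of $n$ elements, and $\lambda(\sum_ir_ic_i)=r^\downarrow$ for all $r\in\Rn$.
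\item[$(b)$] A scaled Jordan frame has at least $n$ elements. If it has exactly $n$, with sum $d$, then it is a Jordan frame in $(\V,p,d)$.
\item[$(c)$] A scaled Jordan frame of $(\V,p,e)$ is also one of $(\V,p',e)$. When $n\geq4$, $(\V,p',e)$ has no Jordan frame.
\item[$(d)$] Let $[a_1,\ldots,a_n]$ be $e$-doubly stochastic. Its Gram matrix is doubly stochastic, and it is a Jordan frame if the $a_i$ are mutually orthogonal. The sum $a$ of any $s$ of its members satisfies $\lambda(a)\prec\one_s$. Moreover, $\big(\ip{x}{a_1},\ldots,\ip{x}{a_n}\big)^T\prec\lambda(x)$ for all $x$.
\end{itemize}
\end{proposition}

The last assertion of $(d)$ is established, without the use of a frame, in the proof of \cite[Theorem 5.7]{gjs}.

\begin{definition}
We call $(\V,p,e)$ a \emph{Jordan system} if $\V$ carries the structure of a Euclidean Jordan algebra with unit $e$ and determinant $p/p(e)$.
\end{definition}

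A Jordan system is complete, and each of its elements has a \emph{spectral decomposition} $x=\sum_i\lambda_i(x)c_i$ in a Jordan frame \cite[Theorem III.1.2]{fk}.

\begin{remark}
If $(\V,p,e)$ is a Jordan system, then so is $(\V,p,d)$ for every $d\in\Lambda_{++}$. Indeed, the quadratic representation of $d^{1/2}$ maps $e$ to $d$ and multiplies $p$ by a constant \cite[Proposition III.4.2]{fk}, and we can use it to transport the product.
\end{remark}

We also consider transformations between two systems $(\V,p,e)$ and $(\W,q,d)$ of the same degree. A linear $T:\V\to\W$ is \emph{doubly stochastic} if it maps the first cone into the second, maps $e$ to $d$, and preserves the trace.

\section{Doubly stochastic tuples and majorization}

We begin with what is true in every system.

\begin{theorem}\label{tuples}
Let $[a_1,\ldots,a_n]$ and $[b_1,\ldots,b_n]$ be $e$-doubly stochastic in a hyperbolic system of degree $n$. Then, for all $r\in\Rn$ and $x\in\V$,
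\[
\lambda\Big(\sum_{i=1}^nr_ib_i\Big)\prec r\qquad\text{and}\qquad\lambda\Big(\sum_{i=1}^n\ip{x}{a_i}b_i\Big)\prec\lambda(x).
\]
\end{theorem}

\begin{proof}
After relabeling, we may assume that $r=r^\downarrow$. Then
\[
\sum_{i=1}^nr_ib_i=r_ne+\sum_{s=1}^{n-1}(r_s-r_{s+1})(b_1+\cdots+b_s).
\]
By the sublinearity of $S_k$ and Proposition \ref{recall}$(d)$,
\begin{equation}\label{abel}
S_k\Big(\sum_{i=1}^nr_ib_i\Big)\leq kr_n+\sum_{s=1}^{n-1}(r_s-r_{s+1})\min\{k,s\}=S_k(r).
\end{equation}
Equality holds for $k=n$ because the trace is linear. This proves the first relation. The second follows from the first and the last assertion of Proposition \ref{recall}$(d)$.
\end{proof}

Taking $[a_1,\ldots,a_n]$ to be a Jordan frame gives an affirmative answer to the Problem in \cite[Section 5]{gjs}. For general doubly stochastic transformations, much less is true.

\begin{theorem}\label{worst}
For $u,v\in\Rn$ with decreasing entries, the following are equivalent.
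\begin{itemize}
\item[$(i)$] $u=\lambda(x)$ and $v=\lambda(T(x))$ for some element $x$ and some doubly stochastic transformation $T$ of some hyperbolic system of degree $n$.
\item[$(ii)$] $S_n(v)=S_n(u)$, $v_1\leq u_1$, and $v_n\geq u_n$.
\end{itemize}
The system in $(i)$ can be chosen to be complete and to have a Jordan frame. Also, every system of degree at most three has the majorization property.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: The trace is preserved, and $T$ maps the elements $u_1e-x$ and $x-u_ne$ of $\lplus$ into $\lplus$. Note that $(ii)$ gives $S_k(v)\leq S_k(u)$ for $k=1$ and $k=n-1$. Hence $v\prec u$ when $n\leq3$.

$(ii)\Rightarrow(i)$: If $u$ is a multiple of $\one$, then $v=u$ and we take the identity on $(\Rn,E_n,\one)$. Otherwise, let $\phi_1,\ldots,\phi_n$ be the columns of the unitary Fourier matrix and put $X=\sum_iu_i\phi_i\phi_i^*$. The diagonal of $X$ is constant and $X$ is not scalar, so $X$ is not diagonal. Let $\V$ consist of the matrices $D+sX$ with $D$ real diagonal and $s\in\R$. Then $(\V,\det,I)$ is complete, and the diagonal matrix units form a Jordan frame. Writing $\bar D=\trace(D)/n$, define
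\[
T(D+sX)=\bar D\,I+s\diag(v).
\]
This transformation fixes $I$, preserves the trace, and maps $X$ to $\diag(v)$. If $D+sX$ is positive semidefinite, then $\bar D+su_i=\phi_i^*(D+sX)\phi_i\geq0$ for all $i$. As $u_n\leq v_j\leq u_1$, we get $\bar D+sv_j\geq0$ for all $j$. Thus $T$ is doubly stochastic.
\end{proof}

\section{Jordan frames and Euclidean Jordan algebras}

\emph{Throughout this section, $(\V,p,e)$ is complete.} We show that a single majorization inequality, of an order $k$ not covered by Theorem \ref{worst}, produces spectral decompositions. These in turn produce a Jordan product.

\subsection{Regular elements and spectral decompositions}

We call $x\in\V$ \emph{regular} if its $n$ eigenvalues are distinct, and we call $v\in\Rn$ regular if its entries are distinct. The regular elements are those at which the discriminant of $t\mapsto p(te-x)$ is nonzero. So they exist exactly when $p$ has no repeated factor, and they then form a dense open set. This is the case when $p$ is a minimal polynomial of $\lplus$, since removing a repetition does not change the cone. By Proposition \ref{recall}$(a)$, it is also the case when there is a Jordan frame.

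Near a regular element $x$, the eigenvalues are analytic. We put
\[
f_i(x)=\nabla\lambda_i(x),\qquad\Delta_x(y)=\big(\ip{f_1(x)}{y},\ldots,\ip{f_n(x)}{y}\big)^T,
\]
and
\[
C(x)=\set{y\in\V}{\norm{\Delta_x(y)}=\norm{y}}.
\]
Note that $\Delta_x(e)=\one$ and $\Delta_x(x)=\lambda(x)$. The set $C(x)$ plays the role of the commutant of $x$.

\begin{proposition}\label{commutant}
Let $x$ be regular.
\begin{itemize}
\item[$(a)$] If $(X,Y)$ is a matrix pair for $(x,y)$, then $\Delta_x(y)$ is the diagonal of $Y$ in an ordered orthonormal eigenbasis of $X$. Hence $\norm{\Delta_x(y)}\leq\norm{y}$, and $y\in C(x)$ if and only if $XY=YX$.
\item[$(b)$] $C(x)$ is a subspace containing $e$ and $x$. On it, $\Delta_x$ is injective and $\lambda(y)=\Delta_x(y)^\downarrow$.
\item[$(c)$] If $w\in C(x)$ is regular, then $C(w)=C(x)$, and $\Delta_w=P\Delta_x$ on this subspace for a permutation matrix $P$.
\end{itemize}
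\end{proposition}

\begin{proof}
$(a)$ Differentiate $\lambda(x+sy)=\lambda(X+sY)$ at $s=0$. The remaining assertions hold because $\norm{y}$ is the Frobenius norm of $Y$ and the eigenvalues of $X$ are distinct.

$(b)$ By $(a)$, $C(x)$ is the zero set of a positive semidefinite quadratic form, so it is a subspace. On it, $\Delta_x$ is an isometry, and the matrix $Y$ in $(a)$ is diagonal.

$(c)$ Let $P$ arrange $\Delta_x(w)$ in decreasing order. For $y\in C(x)$ and small $s$, Item $(b)$ gives $\lambda(w+sy)=P\Delta_x(w)+sP\Delta_x(y)$. So $\Delta_w(y)=P\Delta_x(y)$ and $y\in C(w)$. Thus $C(x)\subseteq C(w)$. In particular $x\in C(w)$, and the reverse inclusion follows by interchanging $x$ and $w$.
\end{proof}

The next result is the source of the threshold $n\geq4$.

\begin{proposition}\label{subspace}
Let $2\leq k\leq n-2$, and let $K$ be a subspace of $\Rn$ containing $\one$ and a regular vector. Suppose that for every regular $v\in K$, there is a $t\in[v^\downarrow_{k+1},v^\downarrow_k]$ with $(v-t\one)_+\in K$. Then $K=\Rn$.
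\end{proposition}

\begin{proof}
We write $\chi_B$ for the indicator vector of an index set $B$, and we multiply vectors entrywise. For a regular $v$, let $I(v)$ be the set of positions of its $k$ largest entries.

Fix a regular $v\in K$ and a corresponding $t$. Let $I=I(v)$ and let $J$ be its complement. Then $K$ contains the nonnegative vectors
\[
y=\chi_I(v-t\one)\qquad\text{and}\qquad z=\chi_J(t\one-v).
\]
We claim that $\chi_I\in K$. Either $y$ is positive on all of $I$, or $z$ is positive on all of $J$. The hypothesis is unchanged when $(v,k)$ is replaced by $(-v,n-k)$, so we may assume the former. For small $\varepsilon>0$, the vector $w=y+\varepsilon z\in K$ is regular and $I(w)=I$. Since $z$ has $n-k\geq2$ distinct nonnegative entries on $J$, we have $w^\downarrow_{k+1}>0$. The hypothesis, applied to $w$, gives a $t'>0$ with
\[
y-t'\chi_I=(w-t'\one)_+\in K.
\]
This proves the claim. It follows that $\chi_Iv=y+t\chi_I\in K$. The same holds, with the same $I$, for all vectors of $K$ near $v$. Hence $\chi_IK\subseteq K$.

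The sets $B$ with $\chi_BK\subseteq K$ form a Boolean algebra, and we have shown that it contains $I(v)$ for each regular $v\in K$. Let $B$ be an atom of this algebra. Then $\chi_B\in K$. Fix a regular $v\in K$ and consider $v_s=v+s\chi_B$, which is regular for all but finitely many $s\in\R$. As $B$ is an atom, $|I(v_s)\cap B|$ is always $0$ or $|B|$. It is less than $|B|$ for large negative $s$, and it is positive for large positive $s$. At an exceptional $s$, no value is shared by more than two entries of $v_s$, so $|I(v_s)\cap B|$ changes there by at most one. Therefore $|B|=1$. Thus $K$ contains every $e_i$.
\end{proof}

We now pass from spectral decompositions to a Jordan product. The Jordan identity could be deduced from power-associativity by \cite{jvnw}. We give a direct argument, modeled on the fact that the shape operators of a submanifold with flat normal bundle commute.

\begin{proposition}\label{spectral}
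Suppose that $p$ has no repeated factor and that every regular element has a spectral decomposition in a Jordan frame. Then $(\V,p,e)$ is a Jordan system.
\end{proposition}

\begin{proof}
Let $x=\sum_i\lambda_i(x)c_i$ be regular. By Proposition \ref{recall}$(a)$, $\lambda(x+sc_j)=\lambda(x)+se_j$ for small $s$. So $\ip{f_i(x)}{c_i}=1$. Also $\norm{c_i}=1$, and $\norm{f_i(x)}\leq1$ by Proposition \ref{commutant}$(a)$. Hence $f_i(x)=c_i$. The same frame decomposes $x+sc_j$, so
\begin{equation}\label{parallel}
f_i\big(x+sf_j(x)\big)=f_i(x)
\end{equation}
for $x$ near any given regular element and for small $s$.

Let $H_i=\nabla^2\lambda_i(x)$. Differentiating \eqref{parallel} in $s$ gives $H_ic_j=0$. Differentiating it in $x$ gives
\[
\nabla^2\lambda_i(x+sc_j)=H_i(I+sH_j)^{-1}.
\]
The left side is self-adjoint. Comparing the terms of order $s$, we see that $H_iH_j=H_jH_i$. Let $P_i$ be the orthogonal projection onto $\R c_i$. Then all the operators $H_i$ and $P_j$ commute with each other.

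By Newton's identities, $\tau_m(x)=\frac1m\sum_i\lambda_i(x)^m$ is a homogeneous polynomial of degree $m$ on $\V$. At a regular $x$, and for $m\geq2$,
\begin{equation}\label{hessians}
\nabla\tau_m=\sum_i\lambda_i^{m-1}c_i,\qquad\nabla^2\tau_m=\sum_i\big((m-1)\lambda_i^{m-2}P_i+\lambda_i^{m-1}H_i\big).
\end{equation}
Define $L(x)=\frac12\nabla^2\tau_3(x)$ and $x\circ y=L(x)y$. As $\tau_3$ is a cubic form, $\ip{x\circ y}{z}$ is a symmetric trilinear form, and $x\circ x=\nabla\tau_3(x)$. By \eqref{hessians}, the square of $\sum_ir_ic_i$ is $\sum_ir_i^2c_i$ for every Jordan frame and every regular $r$. Therefore $c_i\circ c_j=\delta_{ij}c_i$. It follows that
\[
e\circ x=x\qquad\text{and}\qquad\nabla\tau_4(x)=x\circ(x\circ x)
\]
for regular $x$, and hence for all $x$. Differentiating the second identity, we get
\[
\nabla^2\tau_4(x)=L(x\circ x)+2L(x)^2.
\]
By \eqref{hessians}, $\nabla^2\tau_4(x)$ commutes with $L(x)$ when $x$ is regular. So $L(x\circ x)$ commutes with $L(x)$ for regular $x$, and by density for all $x$. This is the Jordan identity. Thus $\V$ is a Euclidean Jordan algebra with unit $e$.

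In this algebra, each regular $x$ has the minimal polynomial $\prod_i(t-\lambda_i(x))$. Such elements are dense. So the algebra has rank $n$, and its determinant is $\prod_i\lambda_i(x)=p(x)/p(e)$.
\end{proof}

\subsection{Characterizations of Jordan systems}

For symmetric matrices, Item $(iii)$ below is Ky Fan's maximum principle. Its proof uses the dual form of that principle, which is familiar from eigenvalue optimization \cite{ow}.

\begin{theorem}\label{rigidity}
Let $(\V,p,e)$ be a complete system of degree $n\geq4$ in which $p$ has no repeated factor. Fix $k$ with $2\leq k\leq n-2$. The following are equivalent.
\begin{itemize}
\item[$(i)$] $(\V,p,e)$ is a Jordan system.
\item[$(ii)$] $\lambda(T(x))\prec\lambda(x)$ for all $x\in\V$ and all doubly stochastic transformations $T$ from $\V$ into hyperbolic systems of degree $n$.
\item[$(iii)$] $\ip{g}{x}\leq S_k(x)$ whenever $x\in\V$, $g\in\lplus^*$, $e-g\in\lplus^*$, and $\tr(g)=k$.
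\end{itemize}
If $\V$ contains an idempotent of rank $k$, they are also equivalent to
\begin{itemize}
\item[$(iv)$] $(\V,p,e)$ has the majorization property.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$: Write $x=\sum_i\lambda_i(x)c_i$. The tuple $[T(c_1),\ldots,T(c_n)]$ is doubly stochastic in the target system, so Theorem \ref{tuples} applies. The implication $(ii)\Rightarrow(iv)$ is trivial.

$(ii)\Rightarrow(iii)$ and $(iv)\Rightarrow(iii)$: Let $c$ be an idempotent of rank $k$ in a system $(\W,q,d)$ of degree $n$. Under $(ii)$, we take $c=\one_k$ in $(\Rn,E_n,\one)$. Under $(iv)$, we take the given idempotent in $\V$. For $g$ as in $(iii)$, the transformation
\[
T(x)=\frac{\ip{g}{x}}{k}\,c+\frac{\ip{e-g}{x}}{n-k}\,(d-c)
\]
is doubly stochastic. The number $\ip{g}{x}/k$ occurs at least $k$ times in $\lambda(T(x))$. Hence $\ip{g}{x}\leq S_k(T(x))\leq S_k(x)$.

$(iii)\Rightarrow(i)$: Let $w$ be regular, and consider the problem of maximizing $\ip{g}{w}$ over all $g$ as in $(iii)$. By completeness, the trace is positive on $\lplus\setminus\{0\}$. So $e$ is interior to $\lplus^*$, and $g=\frac kne$ is strictly feasible. By conic duality, the dual problem has the same value and attains it. Thus there are $t\in\R$ and $y,z\in\lplus$ such that
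\begin{equation}\label{split}
w=te+y-z\qquad\text{and}\qquad kt+\tr(y)\leq S_k(w).
\end{equation}
Let $(Y,Z)$ be a matrix pair for $(y,z)$, and put $W=tI+Y-Z$. Then $Y$ and $Z$ are positive semidefinite, and $(W,Y)$ is a matrix pair for $(w,y)$. Let $\Pi$ be the spectral projection of $W$ for its $k$ largest eigenvalues. Since
\[
S_k(w)=kt+\trace(\Pi Y)-\trace(\Pi Z),
\]
the inequality in \eqref{split} says that $\trace((I-\Pi)Y)+\trace(\Pi Z)\leq0$. Hence $(I-\Pi)Y=0$ and $\Pi Z=0$, which gives
\[
Y=\Pi(W-tI)\qquad\text{and}\qquad Z=(I-\Pi)(tI-W).
\]
As these matrices are positive semidefinite, Proposition \ref{commutant}$(a)$ shows that
\begin{equation}\label{truncation}
\lambda_{k+1}(w)\leq t\leq\lambda_k(w),\qquad y\in C(w),\qquad\Delta_w(y)=(\Delta_w(w)-t\one)_+.
\end{equation}

Now fix a regular $x$, and let $K=\Delta_x(C(x))$. This subspace contains $\one$ and the regular vector $\lambda(x)$. Every regular $v\in K$ equals $\Delta_x(w)$ for a regular $w\in C(x)$, and $v^\downarrow=\lambda(w)$. By \eqref{truncation} and Proposition \ref{commutant}$(c)$, the corresponding $y$ lies in $C(x)$ and $\Delta_x(y)=(v-t\one)_+$. So Proposition \ref{subspace} gives $K=\Rn$.

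Choose $c_i\in C(x)$ with $\Delta_x(c_i)=e_i$. By Proposition \ref{commutant}$(b)$, these elements form a Jordan frame, and $x=\sum_i\lambda_i(x)c_i$. Proposition \ref{spectral} completes the proof.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{main}
\textup{(The majorization property and Jordan frames)} A complete hyperbolic system of degree $n$ with a Jordan frame has the majorization property if and only if $n\leq3$ or it is a Jordan system.
\end{theorem}

\begin{proof}
The case $n\leq3$ is in Theorem \ref{worst}. Let $n\geq4$. By Proposition \ref{recall}$(a)$, $p$ has no repeated factor, and the sum of two members of the frame is an idempotent of rank two. So Theorem \ref{rigidity} applies with $k=2$.
\end{proof}

Recall from \cite{il} that a pointed hyperbolicity cone is an \emph{ROG-cone} if all its extreme rays are generated by rank-one elements.

\begin{corollary}\label{rog}
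Let $(\V,p,e)$ be complete of degree $n\geq4$.
\begin{itemize}
\item[$(a)$] If $\lplus$ is an ROG-cone, then $(\V,p,e)$ has the majorization property if and only if it is a Jordan system.
\item[$(b)$] If there is a scaled Jordan frame, then $(\V,p,d)$ has the majorization property for every $d\in\Lambda_{++}$ if and only if $(\V,p,e)$ is a Jordan system.
\end{itemize}
\end{corollary}

\begin{proof}
$(a)$ Given a nonzero $x\in\lplus$, take a generator of an extreme ray of the smallest face containing $x$. Subtract from $x$ the largest multiple of it that leaves the difference in $\lplus$. The difference lies in a smaller face, so it has smaller rank \cite[Proposition 2.4]{il}. Starting from $e$ and repeating this step, we write $e$ as a sum of at most $n$ rank-one elements of $\lplus$. They form a Jordan frame by Proposition \ref{recall}$(b)$, and Theorem \ref{main} applies.

$(b)$ Let $\{c_1,\ldots,c_m\}$ be a scaled Jordan frame. The polynomial $p(\sum_it_ic_i)$ is nonzero, homogeneous of degree $n$, and affine in each $t_i$. Take a monomial that occurs in it, and let $d$ be the sum of the corresponding $n$ elements. Then $p(d)\neq0$, so $d\in\Lambda_{++}$. By Proposition \ref{recall}$(b)$, $(\V,p,d)$ has a Jordan frame. Both implications now follow from Theorem \ref{main} and the Remark in Section 2.
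\end{proof}

The exception $n\leq3$ in Theorem \ref{main} cannot be dropped. For example, $\{e_1,e_2,e_3\}$ is a Jordan frame of $(\R^4,E_3,\one_3)$. This is not a Jordan system, because $(\R^4,E_3,\one)$ has no Jordan frame by Proposition \ref{recall}$(c)$. There is no such exception for the other half of the Hardy--Littlewood--P\'olya theorem.

\begin{corollary}\label{converse}
A complete system with a Jordan frame is a Jordan system if and only if, whenever $\lambda(x)\prec\lambda(y)$, there is a doubly stochastic $T$ with $x=T(y)$.
\end{corollary}

\begin{proof}
In a Jordan system, write $x=\sum_i\lambda_i(x)b_i$ and $y=\sum_j\lambda_j(y)c_j$ in Jordan frames. Choose a doubly stochastic matrix $[d_{ij}]$ that maps $\lambda(y)$ to $\lambda(x)$. Then $T(w)=\sum_{i,j}d_{ij}\ip{w}{c_j}b_i$ has the required properties.

Conversely, let $\{c_1,\ldots,c_n\}$ be a Jordan frame, let $x$ be regular, and put $r=\lambda(x)$. Applying the hypothesis to $y=\sum_ir_ic_i$, we get $x=\sum_ir_ia_i$, where the elements $a_i=T(c_i)$ form an $e$-doubly stochastic tuple. Since its Gram matrix is doubly stochastic,
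\[
0=\norm{r}^2-\norm{x}^2=\sum_{i<j}\ip{a_i}{a_j}(r_i-r_j)^2.
\]
So the $a_i$ are mutually orthogonal, and they form a Jordan frame by Proposition \ref{recall}$(d)$. Now apply Proposition \ref{spectral}.
\end{proof}

\section{Derivative systems}

In view of Theorem \ref{main}, one might expect that a scaled Jordan frame and the majorization property also force a Jordan product when $n\geq4$. We show that this is false in every such degree.

\subsection{Majorization of critical points}

For $u\in\Rn$ with $n\geq2$, let $u'\in\R^{n-1}$ list the roots of the derivative of $\prod_i(t-u_i)$ in decreasing order. In any hyperbolic system, $\lambda'(x)=\lambda(x)'$. In particular, $u\mapsto u'$ is the eigenvalue map of $(\Rn,E_{n-1},\one)$, so the functions
\[
\sigma_k(u)=S_k(u')
\]
are convex. Also, $\sigma_{n-1}(u)=\frac{n-1}{n}S_n(u)$. If $u_1>u_2>\cdots>u_n$, then $u_l>u_l'>u_{l+1}$ and
\begin{equation}\label{critical}
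\sum_{i=1}^n\frac1{u'_l-u_i}=0\qquad(1\leq l\leq n-1).
\end{equation}
For $l=1$, this gives $u_1-u_1'\leq u_1'-u_2$. By continuity and symmetry, every $u$ with decreasing entries satisfies
\begin{equation}\label{midpoint}
u_1'\geq\tfrac12(u_1+u_2)\qquad\text{and}\qquad u'_{n-1}\leq\tfrac12(u_{n-1}+u_n).
\end{equation}

It is known that $v\prec u$ implies $v'\prec u'$ \cite{borcea, bb}. We show that the two outermost inequalities in the hypothesis can be replaced by the two outermost inequalities in the conclusion.

\begin{theorem}\label{roots}
Let $n\geq2$ and $u,v\in\Rn$. Suppose that $S_n(v)=S_n(u)$ and
\[
S_j(v)\leq S_j(u)\quad(2\leq j\leq n-2),\qquad v_1'\leq u_1',\qquad v'_{n-1}\geq u'_{n-1}.
\]
Then $v'\prec u'$.
\end{theorem}

For $n\leq4$, there is nothing to prove. So we assume that $n\geq5$ and first establish an infinitesimal version. Let $\Omega$ be the set of vectors in $\Rn$ with strictly decreasing entries and sum zero. On $\Omega$, we use the linear coordinates $S_1,\ldots,S_{n-1}$, whose partial derivatives are
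\[
\partial_j=\frac{\partial}{\partial u_j}-\frac{\partial}{\partial u_{j+1}}\qquad(1\leq j\leq n-1).
\]
The functions $\sigma_k$ are smooth on $\Omega$, with $\sigma_1(u)=u_1'$ and $\sigma_{n-2}(u)=-u'_{n-1}$. We put
\[
a_j=\partial_j\sigma_1\qquad\text{and}\qquad b_j=\partial_j\sigma_{n-2}.
\]
The symmetry $u\mapsto(-u)^\downarrow$ of $\Omega$ interchanges $S_j$ with $S_{n-j}$, and $a_j$ with $b_{n-j}$.

\begin{proposition}\label{gradients}
At every point of $\Omega$, the following hold.
\begin{itemize}
\item[$(a)$] The numbers $a_j$ and $b_j$ are positive, and $a_j/b_j$ is strictly decreasing in $j$.
\item[$(b)$] $a_1>2\sum_{j=3}^{n-1}(j-2)a_j$ \ and \ $b_{n-1}>2\sum_{j=1}^{n-3}(n-2-j)b_j$.
\item[$(c)$] Let $1\leq k\leq n-2$ and $E\subseteq\{1,n-1\}$. There are $\alpha,\beta\in[0,1]$, with $\alpha=0$ if $1\notin E$ and $\beta=0$ if $n-1\notin E$, such that
\[
\partial_j\sigma_k\geq\alpha a_j+\beta b_j\quad\text{for all $j$, with equality for $j\in E$.}
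\]
\end{itemize}
\end{proposition}

\begin{proof}
Fix $l$ and write $\rho_i=1/(u_l'-u_i)$ and $\omega=1/\sum_i\rho_i^2$. Implicit differentiation of \eqref{critical} gives $\partial u'_l/\partial u_i=\omega\rho_i^2$. Since $\rho_j-\rho_{j+1}=(u_j-u_{j+1})\rho_j\rho_{j+1}$, we have
\[
\partial_ju_l'=(u_j-u_{j+1})\,d_l(j),\qquad\text{where}\quad d_l(j)=\omega\rho_j\rho_{j+1}(\rho_j+\rho_{j+1}).
\]
By interlacing,
\begin{equation}\label{signs}
\begin{aligned}
d_l(j)&\ \text{ is positive and strictly decreasing in $j$ for $j>l$,}\\
-d_l(j)&\ \text{ is positive and strictly increasing in $j$ for $j<l$.}
\end{aligned}
\end{equation}
Moreover, $\sum_ld_l(j)=0$ because $\sigma_{n-1}$ vanishes on $\Omega$. Put $A_j=d_1(j)$ and $B_j=-d_{n-1}(j)$, so that $(a_j,b_j)=(u_j-u_{j+1})(A_j,B_j)$.

$(a)$ Take $l=1$. Then $\rho_2>\cdots>\rho_n>0$. With $\theta=\rho_3+\cdots+\rho_n$, equation \eqref{critical} reads $\rho_1=-(\rho_2+\theta)$. Hence
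\[
A_1=\omega\rho_2\theta(\rho_2+\theta)>\omega\rho_2\rho_3(\rho_2+\rho_3)=A_2.
\]
Together with \eqref{signs}, this shows that $A_j$ is positive and strictly decreasing for $1\leq j\leq n-1$. By symmetry, $B_j$ is positive and strictly increasing.

$(b)$ In the same notation, $a_j=\omega(\rho_j^2-\rho_{j+1}^2)$. Therefore
\[
a_1=\omega(2\rho_2\theta+\theta^2)\geq3\omega\sum_{i=3}^n\rho_i^2,\qquad\text{while}\quad\sum_{j=3}^{n-1}(j-2)a_j=\omega\sum_{i=3}^{n-1}(\rho_i^2-\rho_n^2).
\]
This proves the first inequality, and the second follows by symmetry.

$(c)$ Let $G_j=\sum_{l\leq k}d_l(j)=-\sum_{l>k}d_l(j)$, so that $\partial_j\sigma_k=(u_j-u_{j+1})G_j$. By \eqref{signs},
\[
G_j-B_j=-\sum_{k<l<n-1}d_l(j)
\]
is nonnegative and nondecreasing for $j\leq k$. Likewise, $G_j-A_j=\sum_{1<l\leq k}d_l(j)$ is nonnegative and nonincreasing for $j\geq k+1$. Let $\alpha,\beta\in[0,1]$ and put $R_j=G_j-\alpha A_j-\beta B_j$. From
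\[
R_j=(G_j-B_j)+(1-\beta)B_j-\alpha A_j=(G_j-A_j)+(1-\alpha)A_j-\beta B_j,
\]
we see that $R_j$ is nondecreasing for $j\leq k$ and nonincreasing for $j\geq k+1$. So it suffices to arrange the required conditions at $j=1$ and $j=n-1$.

We have $B_1\leq G_1\leq-\sum_{l>1}d_l(1)=A_1$. Hence, for any $\beta\in[0,1]$, the choice $\alpha=0$ gives $R_1\geq0$, and the choice
\[
\alpha=\varphi(\beta):=(G_1-\beta B_1)/A_1\in[0,1]
\]
gives $R_1=0$. Similarly, for any $\alpha\in[0,1]$, the choice $\beta=0$ gives $R_{n-1}\geq0$, and the choice $\beta=\psi(\alpha):=(G_{n-1}-\alpha A_{n-1})/B_{n-1}\in[0,1]$ gives $R_{n-1}=0$. This settles the cases with $|E|\leq1$. When $E=\{1,n-1\}$, let $\beta$ be a fixed point of $\psi\circ\varphi$ in $[0,1]$, and let $\alpha=\varphi(\beta)$.
\end{proof}

By Item $(c)$, $\sigma_k$ is locally a nondecreasing function of $\sigma_1,S_2,\ldots,S_{n-2},\sigma_{n-2}$. However, a path that increases these quantities may leave $\Omega$. We use an extremal argument and Item $(b)$ to deal with this.

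\begin{proof}[Proof of Theorem \ref{roots}]
We may assume that $u$ and $v$ have decreasing entries and sum zero. If $u=0$, then $v'=0$ and we are done. Otherwise, $S_j(u)>0$ for $0<j<n$, and $u_1'>0>u'_{n-1}$ by \eqref{midpoint}. Replacing $v$ by $(1-\varepsilon)v$ then makes all the assumed inequalities strict. So, by a further perturbation and continuity, we may assume that $u,v\in\Omega$. Let $\delta>0$ be the smallest gap between consecutive entries of $u$ or of $v$. Fix $k$ with $1\leq k\leq n-2$.

\gap
\emph{Step 1: an extremal vector.} For $w\in\Omega$, write $Z_j=S_j(w)-S_j(u)$ for $0\leq j\leq n$, so that $Z_0=Z_n=0$. Let $\mathcal C$ be the set of all $w\in\Omega$ such that
\begin{itemize}
\item $w_j-w_{j+1}\geq\delta$ for all $j$, and $\sigma_k(w)\geq\sigma_k(v)$;
\item $Z_j\leq0$ for $2\leq j\leq n-2$;
\item $Z_1\leq0$ or $\sigma_1(w)\leq\sigma_1(u)$;
\item $Z_{n-1}\leq0$ or $\sigma_{n-2}(w)\leq\sigma_{n-2}(u)$.
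\end{itemize}
The set $\mathcal C$ is closed and contains $v$. It is bounded, since $\frac{n-2}{n-1}w_1\leq S_2(w)\leq S_2(u)$. Choose $w\in\mathcal C$ to maximize $\sum_j\min\{Z_j,0\}$, and let
\[
E=\set{j}{Z_j>0}\subseteq\{1,n-1\}.
\]
It suffices to show that $E$ is empty. Indeed, Proposition \ref{gradients}$(c)$ shows that $\partial_j\sigma_k\geq0$ on the convex set $\Omega$ for all $j$. So if $E$ is empty, then $\sigma_k(v)\leq\sigma_k(w)\leq\sigma_k(u)$.

Call an index $j$ a \emph{corner} if $j\in\{0,n\}$ or $2Z_j>Z_{j-1}+Z_{j+1}$. Every index in $E$ is a corner. Since
\[
w_j-w_{j+1}=(u_j-u_{j+1})+(2Z_j-Z_{j-1}-Z_{j+1}),
\]
the $j$th gap of $w$ exceeds $\delta$ at every corner $j$ with $0<j<n$.

\gap
\emph{Step 2: there are no corners $j_1,j_2$ with $j_2\geq j_1+2$ such that $Z_j<0$ for all $j_1<j<j_2$.} Suppose that there are. We move $w$ as follows. Increase the coordinates $S_j$ with $j_1<j<j_2$ by a small $t>0$. Adjust the coordinates indexed by $E$ so as to keep $\sigma_1$ constant if $1\in E$, and $\sigma_{n-2}$ constant if $n-1\in E$. Leave the other coordinates fixed.

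The implicit function theorem shows that this can be done smoothly, and that the adjusted coordinates decrease. When $|E|=1$, this is because all $a_j$ and $b_j$ are positive. When $|E|=2$, it is because, by Proposition \ref{gradients}$(a)$, each $(a_j,b_j)$ with $1<j<n-1$ is a positive combination of the independent vectors $(a_1,b_1)$ and $(a_{n-1},b_{n-1})$.

At each point of this curve, take $\alpha,\beta$ from Proposition \ref{gradients}$(c)$. Then $\alpha\dot\sigma_1=\beta\dot\sigma_{n-2}=0$, and so
\[
\dot\sigma_k=\sum_{j\notin E}(\partial_j\sigma_k-\alpha a_j-\beta b_j)\,\dot S_j\geq0.
\]
The $j$th gap equals $2S_j-S_{j-1}-S_{j+1}$, and it can decrease only when $j\in\{j_1,j_2\}\cup E$. These indices are corners. Hence the curve stays in $\mathcal C$ for small $t$. Along it, $\sum_j\min\{Z_j,0\}$ strictly increases, contrary to the choice of $w$.

\gap
\emph{Step 3: bounds on the negative $Z_j$.} Put $s=\max\{Z_1,0\}$ and $s^*=\max\{Z_{n-1},0\}$. Suppose that $Z_j<0$, and let $j_1<j<j_2$ be the nearest indices on either side at which $Z$ is nonnegative. By Step 2, at least one of the intervals $[j_1,j-1]$ and $[j+1,j_2]$ contains no corner.

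If the first interval contains no corner, we call $j$ a \emph{left index}. In this case, $j_1\geq1$ and the sequence $Z$ is convex on $[j_1-1,j]$. Thus
\[
Z_{j_1-1}\geq2Z_{j_1}-Z_{j_1+1}>0.
\]
This forces $j_1=2$, $Z_1=s>0$, and $Z_2=0$. By convexity,
\begin{equation}\label{left}
j\geq3\qquad\text{and}\qquad Z_j\geq-s\,(j-2).
\end{equation}
Moreover, $3,\ldots,j$ are all left indices. So the left indices precede all other indices at which $Z$ is negative. For each of those other indices, the symmetric argument gives $s^*>0$ and
\begin{equation}\label{right}
j\leq n-3\qquad\text{and}\qquad Z_j\geq-s^*(n-2-j).
\end{equation}

\gap
\emph{Step 4: $E$ is empty.} Suppose that $s$ and $s^*$ are not both zero. In this step, $a_j$ and $b_j$ are evaluated at $u$. Define $(\mu,\nu)=(1,0)$ if $s^*=0$, and $(\mu,\nu)=(0,1)$ if $s=0$. If both are positive, put $(\mu,\nu)=(b_m,a_m)$, where $m$ is the largest left index, or $m=1$ if there is none. In all three cases, Step 3 and Proposition \ref{gradients}$(a)$ show that $\nu b_j\leq\mu a_j$ at the left indices, and $\mu a_j\leq\nu b_j$ at the other indices with $Z_j<0$. Using, in turn, the definition of $\mathcal C$, the convexity of $\sigma_1$ and $\sigma_{n-2}$, and \eqref{left}--\eqref{right}, we get
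\begin{align*}
0&\geq\mu\big(\sigma_1(w)-\sigma_1(u)\big)+\nu\big(\sigma_{n-2}(w)-\sigma_{n-2}(u)\big)\\
&\geq\sum_{j=1}^{n-1}(\mu a_j+\nu b_j)Z_j\\
&\geq\mu s\Big(a_1-2\sum_{j=3}^{n-1}(j-2)a_j\Big)+\nu s^*\Big(b_{n-1}-2\sum_{j=1}^{n-3}(n-2-j)b_j\Big).
\end{align*}
The last expression is positive by Proposition \ref{gradients}$(b)$. This contradiction completes the proof.
\end{proof}

\subsection{The majorization property of a derivative system}

Here is our second main result.

\begin{theorem}\label{derivative}
\textup{(The majorization property and derivative polynomials)} Let $(\V,p,e)$ be a Jordan system of degree $n\geq2$. Then $(\V,p',e)$ has the majorization property. That is, if a linear transformation $T$ on $\V$ fixes $e$, preserves the trace, and satisfies $T(\lplus')\subseteq\lplus'$, then
\[
\lambda'(T(x))\prec\lambda'(x)\qquad(\forall\,x\in\V).
\]
\end{theorem}

\begin{proof}
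The traces of the two systems differ by the factor $\frac{n-1}n$, so $T$ preserves both. Below, $\tr$ and $S_j$ refer to $(\V,p,e)$. Put $u=\lambda(x)$ and $v=\lambda(T(x))$. Then $S_n(v)=S_n(u)$. Theorem \ref{worst}, applied in $(\V,p',e)$, gives $v_1'\leq u_1'$ and $v'_{n-1}\geq u'_{n-1}$. By Theorem \ref{roots}, it remains to prove that $S_j(v)\leq S_j(u)$ for $2\leq j\leq n-2$.

Write $x=\sum_iu_ic_i$ in a Jordan frame, and let $h_s=T(c_1+\cdots+c_s)$. As $\lplus\subseteq\lplus'$, both $h_s$ and $e-h_s$ lie in $\lplus'$. So the entries of $\lambda'(h_s)$ lie in $[0,1]$. By \eqref{midpoint}, the average of any two entries of $\lambda(h_s)$ lies in $[0,1]$, and hence so does the average of any larger number of entries. We apply this to the $j$ largest entries and to the $n-j$ smallest entries. Since $\tr(h_s)=s$, we obtain
\[
S_j(h_s)\leq\min\{j,s\}\qquad(2\leq j\leq n-2).
\]
Finally, $T(x)=u_ne+\sum_{s<n}(u_s-u_{s+1})h_s$. The computation in \eqref{abel} now gives $S_j(v)\leq S_j(u)$.
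\end{proof}

\begin{remark}
For $n\geq4$, the system $(\V,p',e)$ above is complete \cite[Proposition 13]{renegar}. By Proposition \ref{recall}$(c)$, it has a scaled Jordan frame but no Jordan frame, so it is not a Jordan system. Thus, in every degree at least four, Theorem \ref{main} becomes false if `Jordan frame' is replaced by `scaled Jordan frame'. Moreover, for $n\geq5$, Corollary \ref{rog}$(b)$ shows that $(\V,p',d)$ fails to have the majorization property for some direction $d$ in the interior of $\lplus'$. So the property depends on the direction as well as on the polynomial.
\end{remark}

The transformations in Theorem \ref{derivative} need not be doubly stochastic on the algebra itself, so Gowda's theorem does not apply to them.

\begin{example}
Consider $(\Rn,E_n,\one)$ with $n\geq4$. Let $\bar x$ be the mean of the entries of $x$, and define
\[
T(x)=\bar x\,\one+\frac{x_1-x_2}{\sqrt{n(n-2)}}\,(e_1-e_2).
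\]
This transformation fixes $\one$ and preserves the trace. The extreme entries of $\lambda'(e_1-e_2)$ are $\pm\sqrt{(n-2)/n}$. So the smallest entry of $\lambda'(T(x))$ is $\bar x-|x_1-x_2|/n$. If $x\in\lplus'$, then by \eqref{midpoint} every sum of two or more entries of $x$ is nonnegative. Hence
\[
n\bar x-(x_1-x_2)=(x_2+x_3)+(x_2+x_4+\cdots+x_n)\geq0,
\]
and likewise with $x_1$ and $x_2$ interchanged. Thus $T(\lplus')\subseteq\lplus'$. However, the second entry of $T(e_1)$ is negative, so $T(\lplus)\not\subseteq\lplus$.
\end{example}

Ito and Louren\c{c}o \cite{il} compared the automorphisms of an ROG-cone with those of its derivative cones. Theorem \ref{derivative} gives a comparison of derivative cones for transformations that need not be invertible.

\begin{corollary}
Let $(\V,p,e)$ be a Jordan system of degree $n\geq2$, and let $T$ be doubly stochastic on $(\V,p',e)$. Then, for $1\leq m\leq n-1$, $T$ is doubly stochastic on the $m$th derivative system $(\V,p^{(m)},e)$, and its eigenvalue map satisfies $\lambda^{(m)}(T(x))\prec\lambda^{(m)}(x)$ for all $x$.
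\end{corollary}

\begin{proof}
The majorization relation holds for $m=1$ by Theorem \ref{derivative}, and it is preserved by differentiation \cite{borcea, bb}. A vector that is majorized by a nonnegative vector is nonnegative, so $T$ maps each derivative cone into itself.
\end{proof}

This corollary need not cover all doubly stochastic transformations of the higher derivative systems. Theorems \ref{worst} and \ref{derivative} settle the majorization property of those systems only for $m=1$ and for $m\geq n-3$. We have not been able to decide the remaining cases.

\gap
\noindent\textbf{Problem:} Let $(\V,p,e)$ be a Jordan system of degree $n$, and let $2\leq m\leq n-4$. Does $(\V,p^{(m)},e)$ have the majorization property?

\begin{thebibliography}{99}

\bibitem{ando} T. Ando, Majorization, doubly stochastic matrices, and comparison of eigenvalues, \emph{Linear Algebra Appl.} 118 (1989), 163--248.

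\bibitem{barnum} H. Barnum and J. Hilgert, Strongly symmetric spectral convex bodies are Jordan algebra state spaces, arXiv:1904.03753, 2019.

\bibitem{bgls} H. H. Bauschke, O. G\"uler, A. S. Lewis, and H. S. Sendov, Hyperbolic polynomials and convex analysis, \emph{Canad. J. Math.} 53 (2001), 470--488.

\bibitem{borcea} J. Borcea, Spectral order and isotonic differential operators of Laguerre--P\'olya type, \emph{Ark. Mat.} 44 (2006), 211--240.

\bibitem{bb} J. Borcea and P. Br\"and\'en, Hyperbolicity preservers and majorization, \emph{C. R. Math. Acad. Sci. Paris} 348 (2010), 843--846.

\bibitem{fk} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.

\bibitem{garding} L. G{\aa}rding, An inequality for hyperbolic polynomials, \emph{J. Math. Mech.} 8 (1959), 957--965.

\bibitem{gowda} M. S. Gowda, Positive and doubly stochastic maps, and majorization in Euclidean Jordan algebras, \emph{Linear Algebra Appl.} 528 (2017), 40--61.

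\bibitem{gjs} M. S. Gowda, J. Jeong, and S. Shukla, Minimal polynomials, scaled Jordan frames, and Schur-type majorization in hyperbolic systems, arXiv preprint, March 2026.

\bibitem{gurvits} L. Gurvits, Combinatorics hidden in hyperbolic polynomials and related topics, arXiv:math/0402088, 2004.

\bibitem{hv} J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, \emph{Comm. Pure Appl. Math.} 60 (2007), 654--674.

\bibitem{il} M. Ito and B. F. Louren\c{c}o, Automorphisms of rank-one generated hyperbolicity cones and their derivative relaxations, \emph{SIAM J. Appl. Algebra Geom.} 7 (2023), 236--263.

\bibitem{jvnw} P. Jordan, J. von Neumann, and E. Wigner, On an algebraic generalization of the quantum mechanical formalism, \emph{Ann. of Math.} 35 (1934), 29--64.

\bibitem{lpr} A. S. Lewis, P. A. Parrilo, and M. V. Ramana, The Lax conjecture is true, \emph{Proc. Amer. Math. Soc.} 133 (2005), 2495--2499.

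\bibitem{ow} M. L. Overton and R. S. Womersley, Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices, \emph{Math. Program.} 62 (1993), 321--357.

\bibitem{pham} D. Pham, Determinant majorization for hyperbolic polynomials on Euclidean Jordan algebras, arXiv:2606.16713, 2026.

\bibitem{renegar} J. Renegar, Hyperbolic programs, and their derivative relaxations, \emph{Found. Comput. Math.} 6 (2006), 59--79.

\bibitem{wei} D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592, 2026.

\bibitem{zhang} T. Zhang, Schur--Horn type inequalities for hyperbolic polynomials, arXiv:2601.10602, 2026.

\end{thebibliography}

\end{document}
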